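\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Ep}{\mathbb E_\pi}
\newcommand{\hh}{\mathbf h}
\newcommand{\D}{\mathcal D}
\newcommand{\Vn}{\mathcal V_n}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Wasserstein Projection Tests:\\
A Short Primal Proof of the Second-Order Expansion}
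\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein projection (WP) statistic measures how far a sample must be
transported before it satisfies a prescribed moment restriction. Lin,
Blanchet, Glynn, and Nguyen expanded this statistic into a quadratic term and a
cubic term of order $n^{-1/2}$, with an error that is $\Ot(n^{-1})$ outside an
event of probability $O(n^{-1})$. Their proof localizes and expands a dual
problem. We give a short elementary proof that works directly with couplings.
Completing a square bounds the cost of every feasible coupling from below, and
a finite-dimensional contraction supplies a coupling that matches the bound.
No Slater condition, density, or Cram\'er condition is needed. The error
obtained is $O((\log n)^2/n)$, and this order cannot be improved. The same
argument covers local alternatives and yields the next term of the expansion.
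\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A moment restriction asserts that the law of an observation $X$ lies in
\[
    \mathcal P_0=\{\PP:\EE_\PP[\hh(X)]=0\}.
\]
Empirical likelihood tests this assertion by changing the weights of the
empirical distribution $\QQ_n$~\cite{owen}. The Wasserstein projection (WP) of
Blanchet, Kang, and Murthy~\cite{bkm} moves the mass instead and records the
price,
\[
    R_n(\hh)=\inf_{\PP\in\mathcal P_0}\mathbb W_c(\QQ_n,\PP).
\]
When the ground cost $c$ is quadratic and the restriction is true, $nR_n(\hh)$
converges in law to a quadratic form in a Gaussian vector~\cite{bkm,bmn}.

Lin, Blanchet, Glynn, and Nguyen found the order-$n^{-1/2}$ correction to the
quadratic approximation. This is their main theorem~\cite[Theorem~3.1]{lbgn},
and their analysis of size and local power starts from it. Their proof, the
only one we know, occupies some eighteen pages~\cite[Section~S2.7]{lbgn}. It
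passes to a dual problem, localizes the dual optimizer, expands an inner
maximization at each observation, and then localizes and expands the optimizer
of the resulting cubic polynomial. Ten empirical bounds support these steps.
Their verification uses, among other tools, a multivariate Edgeworth expansion
and the matrix Bernstein inequality.

The theorem can be proved without locating any of these optimizers. Let $u$ be
the cheapest displacement of the data that satisfies the \emph{linearized}
restriction, and write an arbitrary feasible displacement as $u+w$. When its
squared norm is expanded, the restriction turns the cross term into a Taylor
remainder of $\hh$. That remainder, evaluated at $u$, gives the cubic
correction, and its dependence on $w$ is absorbed by the term $|w|^2$. What is
left is to exhibit one feasible displacement with small $w$.

The ingredients have precedents. Bartl, Drapeau, Ob{\l}\'oj, and
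Wiesel~\cite{bdow} compute the sensitivity of Wasserstein distributionally
robust problems by estimating an arbitrary coupling and comparing with a
displacement along the gradient. Sauldubois~\cite[Proposition~3.4]{sauldubois}
shows in that setting that the first-order displacement determines the value
to second order, in line with a familiar principle of perturbation
analysis~\cite{bs}. These expansions are for shrinking balls around a fixed
law; here the law is random and changes with $n$, so we need an explicit error
bound. Schennach and Starck~\cite[Section~2.2]{ss} move the sample points to
satisfy moment conditions, derive the leading quadratic form by linearization,
and solve their equations by a fixed-point iteration. Our contraction is such
an iteration with the Jacobian frozen, a classical way to correct an
approximate solution~\cite{graves}. Our tail estimate uses the truncation
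device of Fuk and Nagaev~\cite{fn}.

We write $\Ot(a_n)$ for a quantity bounded by $a_n$ times a fixed polynomial
in $\log n$. This paper makes three contributions.
\begin{enumerate}[label=(\arabic*)]
\item We prove \cite[Theorem~3.1]{lbgn} in full from Taylor's formula, the
contraction principle, and Markov's inequality; see Theorem~\ref{thm:main} and
Supplementary Section~\ref{sec:proof}.
\item The proof uses fewer assumptions and gives the optimal power of
$\log n$ in the remainder; see Section~\ref{sec:assumptions} and
Example~\ref{ex:sharp}.
\item The other two stochastic expansions
\cite[Theorems~3.3 and~3.10]{lbgn} follow from the same identity; see
Theorems~\ref{thm:local} and~\ref{thm:higher}.
\end{enumerate}

The setting is fixed in Section~\ref{sec:framework}, and the results are stated
in Section~\ref{sec:results}. Section~\ref{sec:discussion} compares the primal
and dual arguments. All proofs are in the supplement that follows the
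conclusions.

\section{Projection framework, first-order benchmark, and assumptions}
\label{sec:framework}

Let $X_1,\ldots,X_n$ be independent with law $\PP^\star$ on $\RR^{d_X}$, let
$\QQ_n=n^{-1}\sum_i\delta_{X_i}$, and let
$\hh=(h^\beta)_{\beta\le d_h}$ map $\RR^{d_X}$ to $\RR^{d_h}$. Fix a symmetric
positive definite matrix $\Sigma$. The Euclidean, operator, and Frobenius norms
are written $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$.

\begin{definition}[Wasserstein projection]\label{def:wp}
Put $c(\bar x,x)=(\bar x-x)^\top\Sigma^{-1}(\bar x-x)$, and let
$\mathbb W_c(\QQ,\PP)$ be the infimum of $\int c\,d\pi$ over all couplings
$\pi$ of $\QQ$ and $\PP$. Then
$R_n(\hh)=\inf_{\PP\in\mathcal P_0}\mathbb W_c(\QQ_n,\PP)$, with
$\inf\emptyset=\infty$.
\end{definition}

\subsection{First-order benchmark}

Let $\D\hh$ be the $d_h\times d_X$ Jacobian, with rows $\D h^\beta$, and set
\[
    m=\frac1n\sum_{i=1}^n\hh(X_i),\qquad
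    \Vn=\frac1n\sum_{i=1}^n\D\hh(X_i)\Sigma\D\hh(X_i)^\top,\qquad
    v=\Vn^{-1}m,\qquad \xi_n=\sqrt n\,v,
\]
the last two being defined when $\Vn$ is invertible. If each $X_i$ moves by
$\Delta_i$, the linearized restriction reads
$m+n^{-1}\sum_i\D\hh(X_i)\Delta_i=0$. Its cheapest solution is
$\Delta_i=-\Sigma\D\hh(X_i)^\top v$, at cost $v^\top\Vn v$. The curvature of
$\hh$ along this displacement is described by the tensor
\[
    \Kn=\Big(\frac1n\sum_{i=1}^n
    \D h^\beta(X_i)\,\Sigma\,\D^2h^\gamma(X_i)\,\Sigma\,\D h^\omega(X_i)^\top
    \Big)_{\beta,\gamma,\omega\le d_h}.
\]
Angle brackets will denote contraction over all indices.

\subsection{Assumptions}\label{sec:assumptions}

The four conditions below follow, in order, from Assumptions~2.5, 2.6, 2.8,
and~2.9 of~\cite{lbgn}.

\subsubsection{Conditions on the moment function}

\begin{assumption}[Growth of the Jacobian]\label{a:jac}
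The map $\hh$ is $C^2$, and for some measurable
$\kappa_1:\RR^{d_X}\to[0,\infty)$,
\[
    \|\D\hh(x+a)-\D\hh(x)\|\le\kappa_1(x)|a|
    \qquad\text{for all }x,a\in\RR^{d_X}.
\]
\end{assumption}

\begin{assumption}[Local variation of the Hessian]\label{a:hess}
For some $\hat\delta>0$ and some measurable
$\kappa_2:\RR^{d_X}\to[0,\infty)$,
\[
    \|\D^2(\zeta^\top\hh)(x+a)-\D^2(\zeta^\top\hh)(x)\|
    \le\kappa_2(x)|a|\,|\zeta|
\]
for all $x\in\RR^{d_X}$, $\zeta\in\RR^{d_h}$, and $|a|\le\hat\delta$.
\end{assumption}

The first condition applies to displacements of every length, which lets us
treat all couplings at once.

\subsubsection{Conditions on the sampling law}

\begin{assumption}[Null restriction and rank]\label{a:null}
$\EE[\hh(X)]=0$, and $V=\EE[\D\hh(X)\Sigma\D\hh(X)^\top]$ is positive
definite.
\end{assumption}

\begin{assumption}[Eighth moments]\label{a:mom}
$\EE\big[(|\hh(X)|+\|\D\hh(X)\|+\kappa_1(X)+\kappa_2(X))^8\big]<\infty$.
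\end{assumption}

We do not use the remaining hypotheses of \cite[Theorem~3.1]{lbgn}. These are
that the origin is interior to the convex hull of the range of $\hh$, that
$\hh$ is $C^3$, that $\hh(X)$ has nonsingular covariance, and that $\PP^\star$
has a density and satisfies a Cram\'er condition.

\section{Main results}\label{sec:results}

\subsection{Second-order expansion}

\begin{theorem}[Second-order expansion]\label{thm:main}
Under Assumptions~\ref{a:jac}--\ref{a:mom}, there are constants $C$ and $N$
with the following property. For every $n\ge N$, on an event of probability at
least $1-C/n$, the matrix $\Vn$ is invertible and
\begin{equation}\label{eq:main}
    nR_n(\hh)=\langle\Vn,\xi_n^{\otimes2}\rangle
    +\frac1{\sqrt n}\langle\Kn,\xi_n^{\otimes3}\rangle+\eps_n,
    \qquad
    |\eps_n|\le\delta_n:=\frac{C(\log n)^2}{n}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~3.1]{lbgn}, where $\delta_n=\Ot(n^{-1})$. The whole
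proof, with explicit $C$ and $N$, is Supplementary Section~\ref{sec:proof}.
Example~\ref{ex:sharp} shows that the order of $\delta_n$ is optimal.

\subsection{Expansion under local alternatives}

The constants depend on the sampling law only through a moment bound and an
eigenvalue bound, so the law may vary with $n$.

\begin{theorem}[Expansion under local alternatives]\label{thm:local}
Let Assumptions~\ref{a:jac} and~\ref{a:hess} hold, and let the $n$th sample be
i.i.d.\ from a law $\PP_n^\star$ with expectation $\EE_n$. Suppose that
\[
    \EE_n[\hh(X)]=O(n^{-1/2}),\qquad
    \inf_n\lambda_{\min}\big(\EE_n[\D\hh(X)\Sigma\D\hh(X)^\top]\big)>0,
\]
and that the moment in Assumption~\ref{a:mom}, computed under $\PP_n^\star$, is
bounded in $n$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

This contains \cite[Theorem~3.3]{lbgn}, without its hypothesis of compactness
in total variation.

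\subsection{Higher-order expansion}

For the next term we adopt Assumption~3.9 of~\cite{lbgn}.

\begin{assumption}[Four derivatives and exponential tails]\label{a:exp}
The map $\hh$ is $C^4$ and satisfies Assumption~\ref{a:jac}, and
$\EE[e^{\eta\mathcal E_4(X)}]<\infty$ for some $\eta>0$, where
\[
    \mathcal E_4(x)=|\hh(x)|+\kappa_1(x)
    +\sum_{j=1}^4\sup_{|y-x|\le1}\|\D^j\hh(y)\|.
\]
\end{assumption}

Put $f=\xi_n^\top\hh$ and $q=\Sigma\nabla f$, and define $g_n\in\RR^{d_h}$ and
$L_n\in\RR$ by
\begin{align*}
    g_n^\gamma&=\EE_{\QQ_n}\big[\tfrac12\D^2h^\gamma[q,q]
        +\D h^\gamma\,\Sigma\,(\D^2f)\,q\big],\\
    L_n&=g_n^\top\Vn^{-1}g_n
        -\EE_{\QQ_n}\big[|\Sigma^{1/2}(\D^2f)\,q|^2
        +\tfrac13\D^3f[q,q,q]\big].
\end{align*}
This is the quartic form $\langle\mathcal L_n,\xi_n^{\otimes4}\rangle$ of
\cite[Section~S2.9.6]{lbgn} with the contractions carried out.

\begin{theorem}[Higher-order expansion]\label{thm:higher}
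Under Assumptions~\ref{a:null} and~\ref{a:exp}, on an event of probability
$1-O(n^{-2})$,
\[
    nR_n(\hh)=\langle\Vn,\xi_n^{\otimes2}\rangle
    +\frac1{\sqrt n}\langle\Kn,\xi_n^{\otimes3}\rangle
    +\frac{L_n}{n}+\Ot(n^{-3/2}),
\]
where the bound on the remainder is deterministic.
\end{theorem}

This contains \cite[Theorem~3.10]{lbgn}. It is proved in Supplementary
Section~\ref{sec:higherproof}.

\section{Discussion}\label{sec:discussion}

\subsection{Primal versus dual}

Our lower bound amounts to weak Lagrangian duality at the single multiplier
$-2v$. After rescaling, this is the leading term of the dual optimizer computed
in~\cite{lbgn}. The saving comes from the upper bound. On the dual side, an
upper bound requires strong duality and control of every multiplier, hence
the Slater condition and the localization steps. On the primal side it
requires one feasible coupling. Since the cost is quadratic in the deviation
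$w$, up to an error of the size we allow, that coupling need not be optimal.

\subsection{Other sampling schemes and scope}

Proposition~\ref{prop:det} is an inequality for an arbitrary finite set of
points. Independence is used only to control three sample averages, so the
argument applies to any sampling scheme for which the same control is
available. We do not revisit the Edgeworth expansions, power comparisons,
Bartlett corrections, or algorithm of~\cite{lbgn}. In particular, we do not
claim that the Cram\'er condition can be removed from their distributional
results.

\section{Conclusions}

The second-order expansion of the WP statistic follows from an exact identity
for the cost of a feasible coupling and one application of the contraction
principle. The resulting error bound is deterministic and quartic in the sample
moment. Elementary tail estimates then give a remainder of the optimal order
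$(\log n)^2/n$, under the null and under local alternatives.

\clearpage
\part*{Supplementary Material}
\addcontentsline{toc}{part}{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Notation reference}

We may assume that $\Sigma=I$. Indeed, replace $X_i$ by $\Sigma^{-1/2}X_i$ and
$\hh$ by $\hh(\Sigma^{1/2}\,\cdot\,)$. The cost becomes the squared Euclidean
distance, the quantities $R_n(\hh)$, $m$, $\Vn$, $\Kn$, and $L_n$ are unchanged,
and Assumptions~\ref{a:jac}--\ref{a:mom} persist after $\kappa_1$, $\kappa_2$,
and $\hat\delta$ are multiplied by constants. In these coordinates we use the
following symbols.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$A(x)$, $B(x)$ & $\D\hh(x)$, and $\D^2\hh(x)$ as a bilinear map into $\RR^{d_h}$\\
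$r_x(a)$ & $\hh(x+a)-\hh(x)-A(x)a$\\
$G$ & $1+|\hh|+\|A\|+(1+2/\hat\delta)\kappa_1+\kappa_2$\\
$M$, $\lambda$ & $n^{-1}\sum_iG(X_i)^4$ and $\lambda_{\min}(\Vn)$\\
$S_n$ & $v^\top\Vn v+\langle\Kn,v^{\otimes3}\rangle$, so that
        $\eps_n=n(R_n(\hh)-S_n)$ in \eqref{eq:main}\\
$s$ & $\sqrt{(\log n)/n}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical development}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:local}}
\label{sec:proof}

\subsubsection{Proof roadmap}

Step~1 records two bounds on the Taylor remainder. Steps~2 and~3 show that
$R_n(\hh)-S_n$ is of order $|v|^4$ for every fixed sample satisfying
\begin{equation}\label{eq:cond}
    \lambda>0,\qquad 4|v|\max_iG(X_i)\le1,\qquad 4M|v|\le\lambda.
\end{equation}
Step~4 bounds $M$, $\lambda$, and $m$ with probability $1-O(n^{-1})$.

\subsubsection{Step 1: two global Taylor bounds}

\begin{lemma}[Taylor remainder]
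Under Assumptions~\ref{a:jac} and~\ref{a:hess}, for all $x,a,a'\in\RR^{d_X}$,
\begin{align}
    |r_x(a)-r_x(a')|&\le\tfrac12\kappa_1(x)\,(|a|+|a'|)\,|a-a'|,
    \label{eq:T1}\\
    |2r_x(a)-B(x)[a,a]|&\le G(x)|a|^3.\label{eq:T2}
\end{align}
\end{lemma}

\begin{proof}
At the point $ta+(1-t)a'$, the Jacobian of $r_x$ has norm at most
$\kappa_1(x)(t|a|+(1-t)|a'|)$. Integrating over $t\in[0,1]$ gives
\eqref{eq:T1}. If $|a|\le\hat\delta$, Taylor's formula and
Assumption~\ref{a:hess} bound the left side of \eqref{eq:T2} by
$\kappa_2(x)|a|^3/3$. For every $a$, \eqref{eq:T1} with $a'=0$ shows that both
$2r_x(a)$ and $B(x)[a,a]=\lim_{t\to0}2r_x(ta)/t^2$ have norm at most
$\kappa_1(x)|a|^2$. So if $|a|>\hat\delta$, the left side of \eqref{eq:T2} is at
most $2\kappa_1(x)|a|^3/\hat\delta$.
\end{proof}

\subsubsection{Step 2: completing the square}

Fix a sample satisfying \eqref{eq:cond}. A coupling $\pi$ of finite cost with
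first marginal $\QQ_n$ is the law of a pair $(\bar X,\bar X+\Delta)$, where
$\bar X\sim\QQ_n$ and $\Ep|\Delta|^2<\infty$. The displacement $\Delta$ need not
be a function of $\bar X$, so mass may split. Call $\Delta$ \emph{feasible} if
$\Ep\hh(\bar X+\Delta)=0$. This expectation exists by \eqref{eq:T1}, because
$\bar X$ takes finitely many values. By Definition~\ref{def:wp},
\[
    R_n(\hh)=\inf\{\Ep|\Delta|^2:\Delta\text{ feasible}\}.
\]
From now on $A$, $B$, $G$, and $r$ are evaluated at $\bar X$ unless a point is
shown. Put
\[
    u=-A^\top v,\qquad w=\Delta-u.
\]
Then $|u|\le G|v|$, and the definitions of $\Vn$ and $\Kn$ give
\[
    \Ep[Au]=-m,\qquad \Ep|u|^2=v^\top\Vn v,\qquad
    \Ep\,v^\top B[u,u]=\langle\Kn,v^{\otimes3}\rangle .
\]

\begin{lemma}[Cost of a feasible displacement]\label{lem:cost}
A displacement $\Delta$ is feasible if and only if
\begin{equation}\label{eq:feas}
    \Ep[Aw]=-\Ep\,r(\Delta).
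\end{equation}
In that case
\begin{equation}\label{eq:identity}
    \Ep|\Delta|^2=v^\top\Vn v+\Ep\big[|w|^2+2v^\top r(\Delta)\big],
\end{equation}
and
\begin{equation}\label{eq:sandwich}
    \tfrac12\Ep|w|^2-5M|v|^4\ \le\ \Ep|\Delta|^2-S_n\ \le\
    \tfrac32\Ep|w|^2+5M|v|^4 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Ep\hh(\bar X+\Delta)=m+\Ep[Au]+\Ep[Aw]+\Ep\,r(\Delta)$, and the first
two terms cancel. This proves the criterion \eqref{eq:feas}. For feasible
$\Delta$ it gives
\[
    \Ep[u^\top w]=-v^\top\Ep[Aw]=v^\top\Ep\,r(\Delta),
\]
and \eqref{eq:identity} follows on expanding $|u+w|^2$. Next, use
\eqref{eq:T1}, \eqref{eq:T2}, and $G|v|\le1/4$ to obtain, pointwise,
\begin{align*}
    \big|2v^\top r(\Delta)-v^\top B[u,u]\big|
    &\le2|v|\,|r(u+w)-r(u)|+|v|\,\big|2r(u)-B[u,u]\big|\\
    &\le G|v|\,(2|u|+|w|)\,|w|+G|v|\,|u|^3\\
    &\le2G^2|v|^2|w|+\tfrac14|w|^2+G^4|v|^4\\
    &\le\tfrac12|w|^2+5G^4|v|^4.
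\end{align*}
The last line uses $2xy\le4x^2+y^2/4$. Taking expectations and substituting in
\eqref{eq:identity} proves \eqref{eq:sandwich}.
\end{proof}

\subsubsection{Step 3: constructing a feasible displacement}

\begin{proposition}[Deterministic expansion]\label{prop:det}
Under Assumptions~\ref{a:jac} and~\ref{a:hess}, every sample satisfying
\eqref{eq:cond} obeys
\[
    -5M|v|^4\ \le\ R_n(\hh)-S_n\ \le\ \big(5M+6M^2/\lambda\big)|v|^4 .
\]
\end{proposition}

\begin{proof}
The lower bound is immediate from \eqref{eq:sandwich}. For the upper bound it
suffices, again by \eqref{eq:sandwich}, to find a feasible displacement with
$\Ep|w|^2\le4M^2|v|^4/\lambda$.

Try $\Delta=-A^\top z$ with $z\in\RR^{d_h}$, so that $w=-A^\top(z-v)$. The
criterion \eqref{eq:feas} becomes
\[
    z=T(z):=v+\Vn^{-1}\rho(z),\qquad
    \rho(z):=\frac1n\sum_{i=1}^nr_{X_i}\big(-A(X_i)^\top z\big).
\]
For $|z|,|z'|\le2|v|$, the bounds \eqref{eq:T1}, $G^3\le G^4$, and
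\eqref{eq:cond} give
\[
    |\rho(z)-\rho(z')|\le\tfrac12M(|z|+|z'|)\,|z-z'|
    \le\tfrac12\lambda\,|z-z'| .
\]
Thus $T$ is $\frac12$-Lipschitz on the ball $\{|z|\le2|v|\}$. Since $T(0)=v$, it
maps this ball into itself, and so it has a fixed point $z$ there. Taking
$z'=0$ above gives $|\rho(z)|\le2M|v|^2$. Hence
\[
    \Ep|w|^2=(z-v)^\top\Vn(z-v)=\rho(z)^\top\Vn^{-1}\rho(z)
    \le4M^2|v|^4/\lambda .\qedhere
\]
\end{proof}

\subsubsection{Step 4: controlling three sample averages}

The sample is now random. For every real $y$ we have
$e^y\mathbf 1\{y\le1\}\le1+y+y^2$. Therefore, for i.i.d.\ square-integrable
$Y_1,\ldots,Y_n$ and any $t$, Markov's inequality gives
\begin{equation}\label{eq:chernoff}
    \PP\Big(\sum_iY_i>t,\ \max_iY_i\le1\Big)
    \le e^{-t}\big(\EE[e^{Y_1}\mathbf 1\{Y_1\le1\}]\big)^n
    \le\exp\big(n\,\EE[Y_1+Y_1^2]-t\big).
\end{equation}

\begin{lemma}[Tail bounds]\label{lem:tail}
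Let $b\ge1$ and $\sigma>0$, and suppose that the sampling law satisfies
\begin{equation}\label{eq:class}
    \EE[G(X)^8]\le b^8,\qquad |\EE\hh(X)|\le b/\sqrt n,\qquad
    \lambda_{\min}\big(\EE[A(X)A(X)^\top]\big)\ge\sigma .
\end{equation}
If $n\ge3$ and $(2n)^{1/4}bs\le1$, then with probability at least
$1-(1+4d_hb^4/\sigma^2+2d_h)/n$,
\[
    M\le2b^4,\qquad \lambda\ge\sigma/2,\qquad |m|\le3\sqrt{d_h}\,b^2s .
\]
\end{lemma}

\begin{proof}
We have $\EE M\le b^4$, $\operatorname{Var}M\le b^8/n$, and
\[
    \EE\|\Vn-\EE\Vn\|_F^2\le n^{-1}\EE\|A(X)A(X)^\top\|_F^2\le d_hb^4/n .
\]
By Chebyshev's inequality, the first two bounds fail with probabilities at most
$1/n$ and $4d_hb^4/(\sigma^2n)$.

For the third, fix a coordinate $\beta$ and a sign, and put
$Y_i=\pm s\,h^\beta(X_i)$. On $\{M\le2b^4\}$,
\begin{equation}\label{eq:max}
    \max_iG(X_i)\le(nM)^{1/4}\le(2n)^{1/4}b ,
\end{equation}
so $\max_iY_i\le1$ there. Also
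$n\,\EE[Y_1+Y_1^2]\le b\sqrt{\log n}+b^2\log n\le2b^2\log n$. With
$t=3b^2\log n=3b^2ns^2$, inequality \eqref{eq:chernoff} yields
\[
    \PP\big(\pm m^\beta>3b^2s,\ M\le2b^4\big)\le n^{-b^2}\le1/n .
\]
Sum over the $2d_h$ choices of coordinate and sign.
\end{proof}

\subsubsection{Combining steps}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:local}]
Under the hypotheses of either theorem, \eqref{eq:class} holds with $b$ and
$\sigma$ independent of $n$. Put $c_0=6\sqrt{d_h}\,b^2/\sigma$. Since
$n^{1/4}s\to0$, we can choose $N\ge3$ so that, for all $n\ge N$,
\[
    (1+4c_0)(2n)^{1/4}bs\le1\qquad\text{and}\qquad16b^4c_0s\le\sigma .
\]
Then Lemma~\ref{lem:tail} applies. On its event, $|v|\le|m|/\lambda\le c_0s$,
and \eqref{eq:cond} follows from \eqref{eq:max} and the choice of $N$.
Proposition~\ref{prop:det} gives
\[
    |\eps_n|=n\,|R_n(\hh)-S_n|
    \le\Big(10b^4+\frac{48b^8}{\sigma}\Big)c_0^4\,\frac{(\log n)^2}{n}.
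\]
Take $C$ to be the larger of this constant and $1+4d_hb^4/\sigma^2+2d_h$.
\end{proof}

\subsection{Exact check and sharpness of the remainder}

The exactly solvable quadratic case used in \cite[Section~S2.5]{lbgn} also
shows that the factor $(\log n)^2$ is necessary.

\begin{example}[Gaussian second moment]\label{ex:sharp}
Let $h(x)=x^2-1$, $\Sigma=1$, and $X\sim\mathcal N(0,1)$. The assumptions hold
with $\kappa_1=2$ and $\kappa_2=0$. Write $t=\sqrt{1+m}$ for the root mean
square of the sample. The triangle inequality in $L^2$ gives
$R_n(h)\ge(t-1)^2$, and the map $x\mapsto x/t$ attains this bound. Since
$\Vn=4t^2$ and $\Kn=8t^2$,
\[
    R_n(h)-S_n=(t-1)^2-\frac{m^2}{4t^2}-\frac{m^3}{8t^4}
    =\frac{(t-1)^4(5t^2+4t+1)}{8t^4}.
\]
If $m<0$, then $t<1$ and $1-t\ge|m|/2$, so the right side is at least
$5m^4/64$.

Cram\'er's moderate deviation theorem~\cite[Chapter~VIII]{petrov} states that
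if $Z_i$ are i.i.d.\ with mean $0$, variance $1$, and a moment generating
function finite near $0$, then $\PP(n^{-1/2}\sum_iZ_i>x_n)$ is asymptotic to
the standard normal tail at $x_n$ whenever $0\le x_n=o(n^{1/6})$. With
$Z_i=(1-X_i^2)/\sqrt2$ and $x_n=\sqrt{(\log n)/2}$, it gives
$\PP(m<-s)=n^{-1/4+o(1)}$. Hence $\eps_n>5(\log n)^2/(64n)$ with probability at
least $n^{-1/4+o(1)}$. Any sequence with $\PP(|\eps_n|>\delta_n)=O(n^{-1})$ must
therefore satisfy $\delta_n\ge5(\log n)^2/(64n)$ for all large $n$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:higher}}\label{sec:higherproof}

The next term comes from completing the square in \eqref{eq:identity} a second
time.

\begin{proof}
\emph{Step 1: the event.}
In the original coordinates, Assumption~\ref{a:exp} implies
Assumption~\ref{a:hess} with $\hat\delta=1$ and $\kappa_2=\mathcal E_4$. By
Markov's inequality, $\max_i\mathcal E_4(X_i)\le(3/\eta)\log n$ with probability
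$1-O(n^{-2})$. On this event, after the reduction to $\Sigma=I$, the values
$G(X_i)$ are $O(\log n)$, and so are the first four derivatives of $\hh$ on
balls of a fixed radius around the $X_i$. Let $\varphi$ be an entry of $\hh$ or
of $AA^\top-V$. Then $\EE\varphi(X)=0$, and $s\max_i|\varphi(X_i)|\le1$ on the
event once $n$ is large. Applying \eqref{eq:chernoff} with
$Y_i=\pm s\varphi(X_i)$ and $t=(2+\EE[\varphi(X)^2])\log n$ shows that
$|m|+\|\Vn-V\|=O(s)$ outside a further event of probability $O(n^{-2})$.

Fix a sample with all these properties, and let $n$ be large. Then
$\lambda^{-1}=O(1)$, $|v|=O(s)$, $|u|=\Ot(s)$, and \eqref{eq:cond} holds. All
bounds below are uniform over such samples and over the values of $\bar X$.
Define
\[
    p=\D^2(v^\top\hh)\,u,\qquad
    g=\Ep\big[\tfrac12B[u,u]-Ap\big].
\]
Both are $\Ot(s^2)$. As $u=-q/\sqrt n$, we have $g=g_n/n$ and
\[
    n^{-2}L_n=g^\top\Vn^{-1}g-\Ep|p|^2+\tfrac13\Ep\,v^\top\D^3\hh[u,u,u].
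\]
We must show that $R_n(\hh)=S_n+n^{-2}L_n+\Ot(s^5)$.

\emph{Step 2: the second square.}
Uniformly in $w\in\RR^{d_X}$,
\begin{equation}\label{eq:T3}
    r(u+w)=\tfrac12B[u,u]+B[u,w]+\tfrac16\D^3\hh[u,u,u]+\Ot(s^4+|w|^2).
\end{equation}
For $|w|\le s$ this follows from Taylor's formula and $s^2|w|\le s^4+|w|^2$. For
$|w|>s$, the left side is $\Ot(|w|^2)$ by \eqref{eq:T1}, and so is each of the
three explicit terms on the right.

Let $\Delta=u+w$ be feasible with $\Ep|w|^2=\Ot(s^4)$, and put
$y=\Vn^{-1}\Ep[A(w+p)]$. By \eqref{eq:feas} and \eqref{eq:T3},
$\Vn y=-g+\Ot(s^3)$. The definition of $y$ makes $w+p-A^\top y$ orthogonal to
$A^\top y$ in $L^2(\pi)$, so
\[
    \Ep|w+p|^2-\Ep|w+p-A^\top y|^2=y^\top\Vn y=g^\top\Vn^{-1}g+\Ot(s^5).
\]
Now substitute \eqref{eq:T3} into \eqref{eq:identity} and use
$|w|^2+2v^\top B[u,w]=|w+p|^2-|p|^2$. The result is
\begin{equation}\label{eq:second}
    \Ep|\Delta|^2=S_n+n^{-2}L_n+\Ep|w+p-A^\top y|^2+\Ot(s^5).
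\end{equation}

\emph{Step 3: the two bounds.}
By \eqref{eq:sandwich} and Proposition~\ref{prop:det}, every feasible
displacement of cost at most $R_n(\hh)+s^4$ has $\Ep|w|^2=\Ot(s^4)$, with a
common bound. Dropping the square in \eqref{eq:second} therefore gives the
lower bound on $R_n(\hh)$.

For the upper bound, try $w=A^\top y-p$ with $y\in\RR^{d_h}$. This is consistent
with the definition of $y$ in Step~2, and it makes the square in
\eqref{eq:second} vanish. The criterion \eqref{eq:feas} becomes
\[
    y=\Vn^{-1}\Ep\big[Ap-r(u-p+A^\top y)\big].
\]
On the ball $\{|y|\le s\}$, by \eqref{eq:T1}, the right side has size
$\Ot(s^2)$ and Lipschitz constant $\Ot(s)$. For large $n$ it is thus a
contraction of this ball, and its fixed point is $\Ot(s^2)$. The corresponding
displacement is feasible with $|w|=\Ot(s^2)$, so \eqref{eq:second} gives the
upper bound.
\end{proof}

\end{document}
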